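# CONDITIONAL DENSITY AND REGRESSION ESTIMATION BY LOCAL AVERAGING UNDER EVERY DESIGN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second-order accuracy of kernel estimators with nonnegative weights is usually derived from a smooth design density. We show that, after an empirical transformation of the point of estimation, no assumption on the design is needed. For every design distribution on $\mathbb R^d$ and at almost every point with respect to it, the proposed estimators of a bounded, twice differentiable conditional density and regression function have mean squared errors $O(n^{-4/(d+5)})$ and $O(n^{-4/(d+4)})$, the latter under bounded conditional variance. When tuned with the smoothness and variance bounds, the regression estimator attains almost everywhere the asymptotic minimax constant of all linear estimators, including those with negative weights. Integrated versions hold if the design has a moment of order greater than four. The proofs rest on a maximal inequality for off-centre balls that is valid for every distribution.

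*Key Words and Phrases:* conditional density, distribution-free rate, empirical transformation, local averaging, maximal inequality, minimax risk.

---

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $G$ for the distribution of $X$, called the design, and $S$ for its support. Unless stated otherwise, $G$ is arbitrary. It may have a discontinuous density, atoms or a fractal component. We denote open balls by $B(x,r)$, Lebesgue measure by $\mathrm{vol}$, and the volume of the unit ball by $v_d$. Let $K$ be a symmetric probability density on $\mathbb R$ with finite $A_{1,2}=\int u^2K(u)\,du$ and $A_{2,0}=\int K^2(u)\,du$.

The conditional density $f_{Y|x}(y)$ and the regression function $m(x)=E[Y|X=x]$ are commonly estimated by the *local averages*

$$
\sum_{i=1}^n \frac{w_i(x)}{h}K\Big(\frac{y-Y_i}{h}\Big)
\qquad\text{and}\qquad
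\sum_{i=1}^n w_i(x)Y_i .
$$

Here $w(x)$ depends only on $x,X_1,\dots,X_n$ and belongs to the simplex $\Delta=\{w\in\mathbb R^n: w_i\ge0,\ \sum_iw_i=1\}$; see Stone (1977). Such weights define a probability distribution for $Y$ given $X=x$. Estimated densities are then nonnegative and estimated quantiles do not cross.

The estimator of Rosenblatt (1969) and the Nadaraya–Watson estimator divide by an estimate of the design density, which is unstable where that density is small. Faugeras (2009) avoided the division by using a copula. For $d=1$, Moriyama and Maesono (2020) followed Ćwik and Mielniczuk (1989) and used the weights

$$
\frac1{nh}K\Big(\frac{G_n(X_i)-G_n(x)}{h}\Big),\tag{1}
$$

where $G_n$ is the empirical distribution function. They also studied a smoothed version of $G_n$. In regression, the weights (1) go back to Yang (1981) and Stute (1984). The transformation removes the design density from the asymptotic variance. However, that density is assumed to be three times differentiable, and its derivatives and negative powers appear in the bias. This raises the question whether some transformation can free a local average from assumptions on the design in both bias and variance.

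For Lipschitz $m$, ordinary kernel averages already have mean squared error (*MSE*) $O(n^{-2/(d+2)})$ without a design density; see Krzyżak and Pawlak (1987) for pointwise rates and Györfi et al. (2002) for integrated ones. For smoother $m$, distribution-free integrated rates are obtained by least squares methods, which are not averages (Györfi et al. (2002), Kohler et al. (2009)). Fan (1993) and Fan et al. (1997) proved that local linear regression is asymptotically minimax among linear estimators when the design density is continuous and positive. Its weights can be negative, and local polynomial estimators of conditional densities are accordingly truncated, as in Kunkel et al. (2026).

Second-order results for nonnegative weights have relied on regularity of the design. Müller and Song (1993) and Mammen and Marron (1997) shifted the kernel weights using the local centre of mass, and Hall et al. (1999) reweighted them by empirical likelihood. Zhao and Lai (2019) assumed directly that $G$-averages of $m$ over balls have second-order bias. We know of no published result that gives a local average the second-order rate under an arbitrary design.

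We use the recentring idea of Müller and Song, and choose the shift and the bandwidth together. For $w\in\Delta$, put $\|w\|^2=\sum_iw_i^2$ and

$$
b(w,x)=\Big|\sum_{i=1}^nw_i(X_i-x)\Big|+\frac12\sum_{i=1}^nw_i|X_i-x|^2 .
$$

For $\lambda>0$ and $1/2<\tau\le1$, define

$$
\widehat w(x)=\mathop{\rm argmin}_{w\in\Delta}\big\{b(w,x)^2+\lambda\|w\|^{2\tau}\big\}.\tag{2}
$$

Choosing weights by minimizing an error bound goes back to Sacks and Ylvisaker (1978), and a criterion close to $b$ is used for synthetic controls by Abadie and L'Hour (2021). Problem (2) is strictly convex, so its solution is unique and continuous in $x$ and in the data. As shown in the appendix, it has the form

$$
\widehat w_i(x)=c\,\big(R^2-|X_i-\widehat T(x)|^2\big)_+,\qquad |\widehat T(x)-x|\le1,\tag{3}
$$

where $c,R>0$ and $\widehat T(x)$ depend on $x$ and the covariates. These are Epanechnikov weights centred at an empirically transformed point $\widehat T(x)$.

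The accuracy of these weights is governed by a substitute for the design density. For $|a|\le1$ and $0<s\le1$, let

$$
B_x(a,s)=\{u:|u-x|^2-2a\cdot(u-x)<s^2\}=B\big(x+a,\sqrt{|a|^2+s^2}\big).
$$

This ball contains $x$, possibly very near its boundary. For $0<r\le1$, define

$$
g_r(x)=\inf_{|a|\le1,\ 0<s\le r}\frac{G(B_x(a,s))}{s^d},\qquad g_*(x)=g_1(x).
$$

For centred balls ($a=0$), the next theorem is part of the classical differentiation theory of measures. Its content is the uniformity in $a$.

**Theorem 1** *Let $G$ be any distribution on $\mathbb R^d$.*

(i) *For every closed ball $\mathbb B$ of radius one and every $\eta>0$,*
$$G\{x\in\mathbb B: g_*(x)<\eta\}\le 2\cdot4^d\,\eta .$$
*In particular, $g_*>0$ holds $G$-almost everywhere.*

(ii) *As $r\downarrow0$, $g_r(x)\to\infty$ almost everywhere with respect to the singular part of $G$.*

(iii) *Let $0<\theta\le4/(d+4)$. Then $\int g_*^{-\theta}\,dG\le1280$ if $S$ lies in a ball of radius one. The integral is finite if $E|X|^q<\infty$ for some $q>4$.*

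Proof: *Given in the appendix.*

For the conditional density, take $\lambda=1$ and $\tau=4/5$ in (2), and set

$$
\widehat f_{Y|x}(y)=\sum_{i=1}^n\frac{\widehat w_i(x)}{\widehat h}K\Big(\frac{y-Y_i}{\widehat h}\Big),\qquad \widehat h=\|\widehat w(x)\|^{2/5}.
$$

This is a probability density in $y$ for every $x$ and every sample.

**Theorem 2** *Let $G$ be arbitrary and $x_0\in S$. Suppose that $f_{Y|x}(y)\le M$ on $S\times\mathbb R$. Suppose also that, for some $p\in\mathbb R^d$ with $|p|\le L$ and some $p'\in\mathbb R$,*

$$
\big|f_{Y|x}(y)-f_{Y|x_0}(y_0)-p\cdot(x-x_0)-p'(y-y_0)\big|\le\frac L2\big\{|x-x_0|^2+(y-y_0)^2\big\}\tag{4}
$$

*on $S\times\mathbb R$. Then, for every $n$,*

$$
E\big[\widehat f_{Y|x_0}(y_0)-f_{Y|x_0}(y_0)\big]^2\le 26\,C_0\,\{n\,g_*(x_0)\}^{-4/(d+5)},
$$

*where $C_0=M^2+MA_{2,0}+L^2(2+A_{1,2}^2/2)$. Thus the MSE is $O(n^{-4/(d+5)})$ unless $x_0$ belongs to a $G$-null set that depends only on $G$.*

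Proof: *Given in the appendix.*

**Remark 1** Condition (4) holds for some $L$ whenever the conditional density is bounded and twice differentiable at $(x_0,y_0)$. For $d=1$ the rate is $n^{-2/3}$, which Moriyama and Maesono (2020) obtained under a smooth positive design density. Both bandwidths, $R$ and $\widehat h$, are computed from the covariates, without knowledge of $G$, $L$ or $M$.

**Remark 2** Suppose that (4) holds at every $x_0\in S$ with the same $L$. By Theorem 1(iii), the *MSE* integrated with respect to $G$ is also $O(n^{-4/(d+5)})$ when $E|X|^q<\infty$ for some $q>4$. For designs on the unit ball, the constant depends neither on $G$ nor on $d$.

We now turn to regression. Take $\tau=1$ in (2), and put

$$
\widehat m(x)=\sum_{i=1}^n\widehat w_i(x)Y_i .
$$

Fix $L,M,\sigma>0$. For $x_0\in S$, let $\mathcal M(x_0)$ be the class of conditional distributions of $Y$ given $X$ such that, for some $|p|\le L$ and all $x\in S$,

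$$
|m(x)|\le M,\qquad V[Y|X=x]\le\sigma^2,\qquad |m(x)-m(x_0)-p\cdot(x-x_0)|\le\frac L2|x-x_0|^2 .\tag{5}
$$

**Theorem 3** *Let $G$ be arbitrary and $x_0\in S$. Let $\lambda=1$ or $\lambda=\sigma^2/L^2$, and put $C_1=4M^2+L^2+\sigma^2$. Under (5), for every $n$,*

$$
E[\widehat m(x_0)-m(x_0)]^2\le26\,C_1\,\{n\,g_*(x_0)\}^{-4/(d+4)} .
$$

*If (5) holds at every $x_0\in S$, then*

$$
E\int(\widehat m-m)^2\,dG\le C\,C_1\,n^{-4/(d+4)} .
$$

*Here $C$ is an absolute constant if $S$ lies in a ball of radius one, and a finite constant depending on $G$ if $E|X|^q<\infty$ for some $q>4$.*

Proof: *Given in the appendix.*

By Stone (1982), no estimator improves on this integrated rate even for a uniform design. The next theorem shows that nonnegativity costs nothing in the asymptotic constant either. Recall that

$$
g(x)=\lim_{r\downarrow0}\frac{G(B(x,r))}{v_dr^d}
$$

exists in $(0,\infty]$ for $G$-almost every $x$. It is a density of the absolutely continuous part of $G$, and it is infinite almost everywhere with respect to the singular part (Rudin (1987), Chapter 7). Define

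$$
R_n(x)=\sup_{\mathcal M(x)}E[\widehat m(x)-m(x)]^2,\qquad
R_n^{\rm lin}(x)=\inf_{w}\sup_{\mathcal M(x)}E\Big[\sum_{i=1}^nw_iY_i-m(x)\Big]^2 .
$$

The infimum is over all real weights that are functions of the covariates. They may be negative and may depend on $G$.

**Theorem 4** *Let $\lambda=\sigma^2/L^2$ and*

$$
\Lambda=\frac{d\,L^2}{4(d+4)}\left\{\frac{2(d+2)(d+4)\,\sigma^2}{d\,v_d\,L^2}\right\}^{4/(d+4)} .
$$

*For every distribution $G$ on $\mathbb R^d$ and $G$-almost every $x$,*

$$
\lim_{n\to\infty}n^{4/(d+4)}R_n(x)=\lim_{n\to\infty}n^{4/(d+4)}R_n^{\rm lin}(x)=\Lambda\,g(x)^{-4/(d+4)},
$$

*where the right side is zero if $g(x)=\infty$. If $E|X|^q<\infty$ for some $q>4$, then also*

$$
\lim_{n\to\infty}n^{4/(d+4)}\int R_n\,dG=\lim_{n\to\infty}n^{4/(d+4)}\int R_n^{\rm lin}\,dG=\Lambda\int g(x)^{d/(d+4)}\,dx,
$$

*with the risks integrated in the outer sense if necessary.*

Proof: *Given in the appendix.*

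**Remark 3** The constant $\Lambda$ is that of Fan (1993) and Fan et al. (1997), and at Lebesgue points of $G$ we follow their calculation. The singular part, the finite-sample bounds and the passage to the integral all depend on Theorem 1.

The exceptional null set cannot be removed. Take the uniform design on $[0,1]$, $x_0=0$ and $m(x)=x$. A local average with conditional bias at most $t$ puts at least half of its weight on $[0,2t]$, which contains about $2nt$ observations. With noise of constant positive variance, its *MSE* is therefore at least of order $n^{-2/3}$.

**Remark 4** The rank transformation cannot replace $\widehat T$. Let $d=1$, and let $\widetilde m(x)$ use the covariates only through $G_n(x),G_n(X_1),\dots,G_n(X_n)$. This includes (1) with any bandwidth selected from the ranks and responses.

Take $X=Q(U)$ and $Y=X+\varepsilon$. Here $U$ is uniform on $[0,1]$, $\varepsilon$ is an independent standard normal variable, and $Q(u)=u+\psi(u)$, where $|\psi|\le1$ and $\psi$ has Lipschitz constant at most $1/2$. Then $m(x)=x$, and the design density lies in $[2/3,2]$ on its support. Since $\widetilde m(Q(u))$ is a function of $u$ and the pairs $(U_i,Y_i)$, it is an estimator of $Q(u)$, with integrated squared error $\int(\widetilde m-m)^2dG$.

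The minimax lower bound for Lipschitz regression (Stone (1982)) shows that the expectation of this error is at least a constant times $n^{-2/3}$ for some $\psi=\psi_n$. Theorem 3 and the proof of Theorem 1(iii) give $O(n^{-4/5})$ uniformly over the same designs.

**Remark 5** Intermediate smoothness is covered by Lemma 2 in the appendix. Let $1\le\beta<2$. Replace the last bound in (5) by $L(|x-x_0|^2/2)^{\beta/2}$, and replace $b^2$ by $b^\beta$ in (2), with $\lambda=\tau=1$. The conditional bias is at most $2Lb^{\beta/2}$ when $b\le1$. The *MSE* is therefore at most $26(4M^2+4L^2+\sigma^2)\{ng_*(x_0)\}^{-2\beta/(2\beta+d)}$.

Under absolute loss, a different choice of weights attains the second-order rate without any differentiability. The kinks of $m$ may even lie where the design is concentrated.

**Theorem 5** *There are weights $\widetilde w(x)\in\Delta$, depending only on $x,X_1,\dots,X_n$, with the following property. Let $G$ be any distribution on the closed unit ball. Let $m$ be a difference of two convex $L$-Lipschitz functions on that ball, and let $V[Y|X]\le\sigma^2$. Then*

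$$
E\int\Big|\sum_{i=1}^n\widetilde w_i(x)Y_i-m(x)\Big|\,dG(x)\le190\,(2L+\sigma)\,n^{-2/(d+4)} .
$$

Proof: *Given in the appendix.*

**Remark 6** This class contains a ball of twice differentiable functions, so the rate is again optimal by Stone (1982). For Lipschitz convex $m$ and $d\ge5$, Kur and Putterman (2022) obtained the corresponding rate in the stronger squared loss, up to logarithmic factors, in polynomial time for fixed $d$. Their estimator is nonlinear and assumes a known design density bounded above and below. The weights in Theorem 5 use neither the responses nor $G$.

## Appendix: Proofs of Theorems

We use the following case of the minimax theorem of Sion (1958). Let $\Phi(u,v)$ be convex and continuous in $u$ on a compact convex set, and concave and continuous in $v$ on a convex set. Then $\min_u\sup_v\Phi=\sup_v\min_u\Phi$.

**Derivation of (3)**

A subgradient of $b(\cdot,x)$ has coordinates

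$$
\tfrac12|X_i-x|^2-a\cdot(X_i-x)=\tfrac12\big(|X_i-x-a|^2-|a|^2\big)
$$

for some $|a|\le1$. Put $\widehat b=b(\widehat w,x)$ and $c'=2\tau\lambda\|\widehat w\|^{2\tau-2}$. By the optimality conditions for (2), there is such an $a$ for which $\widehat b\,|X_i-x-a|^2+c'\widehat w_i$ equals a constant when $\widehat w_i>0$, and is at least that constant otherwise.

If $\widehat b>0$, this is (3) with $\widehat T(x)=x+a$. If $\widehat b=0$, the weights are uniform, so every $X_i$ equals $x$, and (3) holds with $\widehat T(x)=x$. □

**Proof of Theorem 1**

We attach to each off-centre ball a small auxiliary ball, whose position is given by the parametrization of monotone sets due to Minty (1962). A related device underlies the approximation of convex bodies by Dudley (1974). The overlaps are then controlled by a second moment argument in the manner of Córdoba (1977).

**Lemma 1** *Let $\nu$ be a finite measure on a space $A$, and let $O\subset\mathbb R^d$ have finite volume. To each $x\in A$ attach, in a jointly measurable way, a set $E_x\subset A$ and an open ball $D_x\subset O$. Suppose that*

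(a) *if $D_x\cap D_u\ne\emptyset$, then $u\in E_x$ or $x\in E_u$;*

(b) *$\nu(E_x)\le\eta\,\mathrm{vol}(D_x)$ for all $x$.*

*Then $\nu(A)\le2\eta\,\mathrm{vol}(O)$.*

*Proof.* Let $F(y)=\int_A I(y\in D_x)\,\mathrm{vol}(D_x)^{-1}\,d\nu(x)$. Then $F$ vanishes outside $O$ and $\int F\,dy=\nu(A)$. By (a), symmetry and (b),

$$
\int F^2\,dy=\iint\frac{\mathrm{vol}(D_x\cap D_u)}{\mathrm{vol}(D_x)\,\mathrm{vol}(D_u)}\,d\nu(u)\,d\nu(x)
\le2\int\frac{\nu(E_x)}{\mathrm{vol}(D_x)}\,d\nu(x)\le2\eta\,\nu(A).
$$

The Cauchy–Schwarz inequality gives $\nu(A)^2\le\mathrm{vol}(O)\cdot2\eta\,\nu(A)$. □

We first settle measurability. If $s'<s$, then $B_x(a',s')\subset B_x(a,s)$ for all $a'$ close enough to $a$. The infimum defining $g_r$ may therefore be restricted to rational pairs $(a,s)$. The mass of an open ball is lower semicontinuous in its centre, so $g_r$ is Borel. On $\{g_r<\eta\}$, taking the first suitable rational pair gives Borel functions $a_x$ and $s_x\le r$ with

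$$
G(B_x(a_x,s_x))\le\eta\,s_x^d .\tag{6}
$$

Now let $a_x,s_x$ be any Borel functions satisfying (6) on a bounded Borel set $A$. Put

$$
E_x=A\cap B_x(a_x,s_x),\qquad D_x=B(x+a_x/2,\ s_x/2).
$$

Suppose that $u\notin E_x$ and $x\notin E_u$. Adding the two resulting inequalities gives

$$
2|x-u|^2+2(a_x-a_u)\cdot(x-u)\ge s_x^2+s_u^2 .
$$

Consequently,

$$
\Big|x-u+\frac{a_x-a_u}2\Big|^2\ge|x-u|^2+(a_x-a_u)\cdot(x-u)\ge\frac{s_x^2+s_u^2}2\ge\Big(\frac{s_x+s_u}2\Big)^2,
$$

so $D_x$ and $D_u$ are disjoint. Since $\mathrm{vol}(D_x)=v_d2^{-d}s_x^d$, Lemma 1 yields

$$
G(A)\le 2^{d+1}v_d^{-1}\,\eta\,\mathrm{vol}(O)\quad\text{for every Borel set } O\supset\bigcup_{x\in A}D_x.\tag{7}
$$

*Part* (i). Take $A=\{x\in\mathbb B:g_*(x)<\eta\}$. Every $D_x$ lies in the concentric ball of radius two, so (7) gives the assertion.

*Part* (ii). The function $g_r(x)$ increases as $r$ decreases. If the assertion fails, inner regularity gives $\eta<\infty$ and a compact set $A\subset S$ such that $\mathrm{vol}(A)=0$, $G(A)>0$, and $g_r<\eta$ on $A$ for all $r$.

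The sets $\{y:\mathrm{dist}(y,S)=\delta/2\}$ are disjoint for different $\delta$, so all but countably many have volume zero. Fix $\delta\in(0,1)$ for which the volume is zero. For $r\le\delta$, choose $a_x$ and $s_x\le r$ satisfying (6) on $A$. Split $A$ into $A_1=\{x\in A:|a_x|\le\delta\}$ and $A_2=A\setminus A_1$.

For $x\in A_1$, the ball $D_x$ lies in $A^\delta=\{y:\mathrm{dist}(y,A)\le\delta\}$.

For $x\in A_2$, put $t=\delta/|a_x|\in[\delta,1)$, $a_x'=ta_x$ and $s_x'=\sqrt t\,s_x$. The inequality $|v|^2-2ta_x\cdot v<ts_x^2$ implies $|v|^2-2a_x\cdot v<s_x^2$. Hence

$$
B(x+a_x',\delta)\subset B_x(a_x',s_x')\subset B_x(a_x,s_x).
$$

Thus $(a_x',s_x')$ satisfies (6) with $\eta\delta^{-d/2}$ in place of $\eta$. Its auxiliary ball lies in

$$
Z_r=\big\{x+a/2+v:\ x\in A,\ |a|=\delta,\ |v|\le r,\ G(B(x+a,\delta))\le\eta r^d\big\}.
$$

Applying (7) to $A_1$ and $A_2$ separately, we obtain

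$$
G(A)\le2^{d+1}v_d^{-1}\eta\,\big\{\mathrm{vol}(A^\delta)+\delta^{-d/2}\,\mathrm{vol}(Z_r)\big\}.\tag{8}
$$

By lower semicontinuity, the sets $Z_r$ are compact, and they decrease as $r\downarrow0$. Let $y$ belong to all of them. Passing to a convergent subsequence of representations gives $y=x+a/2$ with $x\in A$, $|a|=\delta$ and $G(B(x+a,\delta))=0$. This open ball misses $S$ and contains $B(y,\delta/2)$. Also $x\in S$ and $|y-x|=\delta/2$. Therefore $\mathrm{dist}(y,S)=\delta/2$, and it follows that $\mathrm{vol}(Z_r)\to0$.

In (8), let $r\downarrow0$ and then let $\delta\downarrow0$ through admissible values. Since $\mathrm{vol}(A^\delta)\to\mathrm{vol}(A)=0$, we get $G(A)=0$, a contradiction.

*Part* (iii). Let $A$ be a Borel subset of a ball of radius one, and put $\kappa=2\cdot4^d$. By (i),

$$
\int_Ag_*^{-\theta}\,dG\le\int_0^\infty\min\{G(A),\kappa t^{-1/\theta}\}\,dt=\frac{\kappa^\theta\,G(A)^{1-\theta}}{1-\theta}\le1280\,G(A)^{1-\theta},
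$$

because $\kappa^\theta\le2^8$ and $\theta\le4/5$. This proves the first claim.

For the second, partition $\mathbb R^d$ into a lattice of cubes $Q_j$, $j\in\mathbb Z^d$, of diameter one. Hölder's inequality gives

$$
\sum_jG(Q_j)^{1-\theta}\le\Big\{\sum_jG(Q_j)(1+|j|)^q\Big\}^{1-\theta}\Big\{\sum_j(1+|j|)^{-q(1-\theta)/\theta}\Big\}^{\theta}.
$$

The first factor is finite by the moment condition. The second is finite because $q(1-\theta)/\theta\ge qd/4>d$. □

**Proof of Theorem 2**

The following lemma turns a lower bound on the masses of off-centre balls into good weights.

**Lemma 2** *For $1\le\beta\le2$ and $0<\tau\le1$, put*

$$
\rho_{\beta,\tau}(x)=\min_{w\in\Delta}\{b(w,x)^\beta+\|w\|^{2\tau}\},\qquad \theta=\frac{2\beta\tau}{2\beta+\tau d}.
$$

*For every $x$, $n$ and $0<r\le1$,*

$$
E\min\{\rho_{\beta,\tau}(x),1\}\le8r^{2\beta}+18\{nr^dg_r(x)\}^{-\tau}.\tag{9}
$$

*Consequently, the left side is at most $26\{ng_*(x)\}^{-\theta}$. It is $o(n^{-\theta})$ if $g_r(x)\to\infty$ as $r\downarrow0$.*

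*Proof.* Put $\alpha=r^dg_r(x)\le1$. We may assume that $\alpha>0$. Let $\mathcal P$ be the set of probability densities $\pi$ with respect to $G$ that satisfy $\pi\le1/\alpha$ and vanish outside $B(x,3)$. This set is convex and weakly compact in $L^2(G)$.

For each $|a|\le1$, the ball $B_x(a,r)$ lies in $B(x,3)$ and has mass at least $\alpha$. Its normalized indicator therefore belongs to $\mathcal P$, and so

$$
\sup_{|a|\le1}\ \min_{\pi\in\mathcal P}\int\Big\{\frac12|u-x|^2-a\cdot(u-x)\Big\}\pi(u)\,dG(u)\le\frac{r^2}2 .
$$

By the minimax theorem, a single $\pi\in\mathcal P$ satisfies

$$
\Big|\int(u-x)\,\pi\,dG\Big|+\frac12\int|u-x|^2\,\pi\,dG\le\frac{r^2}2 .\tag{10}
$$

For the analysis only, mark each index $i$ independently with probability $\alpha\pi(X_i)$. The number $N$ of marked indices is binomial with parameters $n$ and $\alpha$. Given the set of marked indices, the marked covariates are independent with law $\pi\,dG$.

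On $\{N\ge1\}$, let $w$ be uniform on the marked indices, so that $\|w\|^2=1/N$. For a marked $\xi=X_i-x$, (10) gives $E|\xi|^2\le r^2$. Since $|\xi|\le3$, we also have $E(|\xi|^2/2)^2\le9r^2/4$. Centring the two averages in $b$ and using (10) and Minkowski's inequality, we find

$$
E[b(w,x)^2\mid N]^{1/2}\le\frac{r^2}2+\frac r{\sqrt N}+\frac{3r}{2\sqrt N}\le2\Big(r^2+\frac1N\Big).
$$

Hence $E[b(w,x)^\beta\mid N]\le8(r^{2\beta}+N^{-1})$. On $\{N=0\}$ we use $\min\{\rho_{\beta,\tau},1\}\le1$. Altogether,

$$
E\min\{\rho_{\beta,\tau}(x),1\}\le8r^{2\beta}+9\,E\big[\max(N,1)^{-\tau}\big].
$$

Now $E[1/\max(N,1)]\le2E[1/(N+1)]\le2/(n\alpha)$, and Jensen's inequality gives (9).

If $ng_*(x)\ge1$, take $r^{2\beta}=\{ng_*(x)\}^{-\theta}$ in (9) and use $g_r\ge g_*$. This gives the bound $26\{ng_*(x)\}^{-\theta}$, which is trivial when $ng_*(x)<1$.

If $g_r(x)\to\infty$, take $r=\epsilon n^{-\theta/(2\beta)}$. Then $n^\theta$ times the right side of (9) tends to $8\epsilon^{2\beta}$, and $\epsilon>0$ is arbitrary. □

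Condition on the covariates, and write $\widehat b=b(\widehat w(x_0),x_0)$. The conditional mean of $\widehat f_{Y|x_0}(y_0)$ is

$$
\sum_i\widehat w_i\int K(v)\,f_{Y|X_i}(y_0-\widehat hv)\,dv\ \in[0,M].
$$

By (4) and the symmetry of $K$, the absolute conditional bias is at most $\min\{M,\ L\widehat b+LA_{1,2}\widehat h^2/2\}$. The conditional variance is at most $MA_{2,0}\|\widehat w\|^2/\widehat h$.

Since $\widehat h^4=\|\widehat w\|^2/\widehat h=\|\widehat w\|^{8/5}\le1$, the conditional *MSE* is at most $C_0\min\{\rho_{2,4/5}(x_0),1\}$. Lemma 2 applies with $\theta=4/(d+5)$. The exceptional set is $\{g_*=0\}$, which is $G$-null by Theorem 1(i). □

**Proof of Theorem 3**

By (5), the absolute conditional bias of $\widehat m(x_0)$ is at most $\min\{2M,L\widehat b\}$. The conditional variance is at most $\sigma^2\|\widehat w\|^2\le\sigma^2$. For $\lambda=1$, the conditional *MSE* is therefore at most $C_1\min\{\rho_{2,1}(x_0),1\}$.

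For $\lambda=\sigma^2/L^2$, the weights minimize $L^2b^2+\sigma^2\|w\|^2$. The *MSE* is then at most

$$
H_n(x_0):=E\min\Big[\min_{w\in\Delta}\{L^2b(w,x_0)^2+\sigma^2\|w\|^2\},\ 4M^2+\sigma^2\Big]\le C_1E\min\{\rho_{2,1}(x_0),1\}.\tag{11}
$$

In both cases Lemma 2, with $\theta=4/(d+4)$, gives the pointwise bound. Integrating it and applying Theorem 1(iii) gives the second bound. □

**Proof of Theorem 4**

Put $\theta=4/(d+4)$. We have $0\le R_n^{\rm lin}\le R_n\le H_n$. By Theorem 1(ii), Lemma 2 and (11), $n^\theta H_n(x)\to0$ almost everywhere with respect to the singular part of $G$. This proves the pointwise assertion there.

For almost every $x$ with respect to the absolutely continuous part, $0<g(x)<\infty$ and the total variation of $G-g(x)\,\mathrm{vol}$ on $B(x,r)$ is $o(r^d)$ (Rudin (1987), Chapter 7). Fix such an $x$, and define $h$ by

$$
h^{d+4}=\frac{2(d+2)(d+4)\,\sigma^2}{d\,v_d\,L^2\,n\,g(x)},
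\qquad\text{so that}\qquad
\frac{d\,L^2h^4}{4(d+4)}=\Lambda\{ng(x)\}^{-\theta}.
$$

Let $U_i=(X_i-x)/h$ and $\varphi(u)=(1-|u|^2)_+$. Direct integration gives

$$
\int\varphi=\frac{2v_d}{d+2},\qquad\int|u|^2\varphi=\frac{2d\,v_d}{(d+2)(d+4)},\qquad\int\varphi^2=\frac{8v_d}{(d+2)(d+4)} .
$$

For every bounded Borel function $\psi$ vanishing outside the unit ball, $h^{-d}E\psi(U_1)\to g(x)\int\psi$.

*Upper bound.* Fix a small $\epsilon>0$. Consider the event that

$$
\Big|\frac1{nh^d}\sum_i\psi(U_i)-g(x)\int\psi\Big|\le\epsilon
$$

for each of the functions $\psi=\varphi,\ \varphi^2,\ u_j\varphi,\ u_ju_l\varphi$, where $1\le j,l\le d$. By Bernstein's inequality, its complement has probability $O(e^{-cnh^d})=o(n^{-\theta})$ for some $c>0$. On this event,

$$
\gamma=\Big\{\sum_i\varphi(U_i)U_iU_i^{\top}\Big\}^{-1}\sum_i\varphi(U_i)U_i=O(\epsilon).
$$

Thus the normalized weights $w_i\propto\varphi(U_i)(1-\gamma\cdot U_i)$ belong to $\Delta$, and they satisfy $\sum_iw_iU_i=0$. Moreover,

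$$
b(w,x)=\{1+O(\epsilon)\}\frac{d\,h^2}{2(d+4)},\qquad
\|w\|^2=\{1+O(\epsilon)\}\frac{2(d+2)}{(d+4)\,v_d\,nh^dg(x)} .
$$

By the choice of $h$,

$$
L^2b(w,x)^2+\sigma^2\|w\|^2=\{1+O(\epsilon)\}L^2h^4\Big\{\frac{d^2}{4(d+4)^2}+\frac d{(d+4)^2}\Big\}=\{1+O(\epsilon)\}\frac{d\,L^2h^4}{4(d+4)} .
$$

Letting $n\to\infty$ and then $\epsilon\downarrow0$, we obtain $\limsup n^\theta H_n(x)\le\Lambda g(x)^{-\theta}$.

*Lower bound.* Take normal errors of variance $\sigma^2$ and the regression function $m_h(u)=\frac L2(h^2-|u-x|^2)_+$. This model belongs to $\mathcal M(x)$ once $Lh^2/2\le M$. For any real weights, the Cauchy–Schwarz inequality gives

$$
\Big\{\sum_iw_im_h(X_i)-m_h(x)\Big\}^2+\sigma^2\|w\|^2\ge\frac{m_h(x)^2}{1+\sigma^{-2}\sum_im_h(X_i)^2}.
$$

By Jensen's inequality,

$$
R_n^{\rm lin}(x)\ge\ell_n(x):=\frac{L^2h^4/4}{1+n\sigma^{-2}\int m_h^2\,dG}.
$$

The choice of $h$ gives $n\sigma^{-2}\int m_h^2\,dG\to4/d$. Hence $n^\theta\ell_n(x)\to\Lambda g(x)^{-\theta}$, which completes the proof of the pointwise assertion.

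*Integration.* Set $\ell_n=0$ wherever the preceding lower bound does not apply. Then $\ell_n\le R_n^{\rm lin}\le R_n\le H_n$, and $\ell_n$ and $H_n$ are measurable. Both $n^\theta\ell_n$ and $n^\theta H_n$ converge $G$-almost everywhere to $\Lambda g^{-\theta}$. They are bounded by $26C_1g_*^{-\theta}$, which is integrable by Theorem 1(iii). Dominated convergence and the identity $\int g^{-\theta}\,dG=\int g^{1-\theta}\,dx$ finish the proof. □

**Proof of Theorem 5**

Fix points $x_0,\dots,x_n$ in the closed unit ball, and let $\mathcal C$ be the set of convex 1-Lipschitz functions on it. For $\phi\in\mathcal C$ and a probability vector $w$ on $\{0,\dots,n\}\setminus\{i\}$, put

$$
e_i(w,\phi)=\sum_jw_j\phi(x_j)-\phi(x_i)+2\Big|\sum_jw_jx_j-x_i\Big|.
$$

Jensen's inequality gives $\sum_jw_j\phi(x_j)-\phi(x_i)\ge-|\sum_jw_jx_j-x_i|$. Hence

$$
\Big|\sum_jw_j\phi(x_j)-\phi(x_i)\Big|\le e_i(w,\phi).\tag{12}
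$$

This bound is affine in $\phi$, which will allow us to construct the weights as if $\phi$ were known.

Fix $\phi$, and let $\epsilon_i=\min_w\{e_i(w,\phi)+\|w\|\}$, so that $0\le\epsilon_i\le7$. Let $0<t\le1$ and $k=\lceil t^{-2}\rceil$. Call $i$ *exceptional* if, for some $|a_i|\le2$, the set

$$
E_i=\{j:\phi(x_j)-\phi(x_i)-a_i\cdot(x_j-x_i)<t/2\}
$$

has at most $k$ elements. This set always contains $i$.

Suppose that $i$ is not exceptional. For every slope of norm at most two, at least $k$ indices $j\ne i$ satisfy the displayed inequality. Apply the minimax theorem over these slopes and the probability vectors with entries at most $1/k$. It yields one $w$ with $e_i(w,\phi)\le t/2$ and $\|w\|\le k^{-1/2}\le t$. Thus $\epsilon_i\le3t/2$.

Now let $i$ and $j$ be exceptional, with $j\notin E_i$ and $i\notin E_j$. Adding the two inequalities gives $(a_i-a_j)\cdot(x_i-x_j)\ge t$, and so $|x_i+a_i-x_j-a_j|^2\ge4t$. Lemma 1 therefore applies to the counting measure on the exceptional indices, with $D_i=B(x_i+a_i,\sqrt t)\subset B(0,4)$. The number of exceptional indices is at most

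$$
2k\,4^dt^{-d/2}\le4^{d+1}t^{-(d+4)/2}.
$$

Put $t_0=\{4^{d+1}/(n+1)\}^{2/(d+4)}\le16\,n^{-2/(d+4)}$. For every $t>0$, the proportion of indices with $\epsilon_i>7t$ is at most $\min\{1,(t_0/t)^{(d+4)/2}\}$. Integrating in $t$,

$$
\frac1{n+1}\sum_{i=0}^n\epsilon_i\le7\,\frac{d+4}{d+2}\,t_0\le190\,n^{-2/(d+4)} .\tag{13}
$$

For a stochastic matrix $W$ with zero diagonal and rows $W_0,\dots,W_n$, define

$$
\Phi(W,\phi)=\frac1{n+1}\sum_{i=0}^n\{e_i(W_i,\phi)+\|W_i\|\}.
$$

This function is convex in $W$ and affine in $\phi$. By (13) and the minimax theorem,

$$
\min_W\sup_{\phi\in\mathcal C}\Phi(W,\phi)\le190\,n^{-2/(d+4)} .
$$

The supremum is jointly continuous in $W$ and the points. It is strictly convex in $W$, because the Euclidean norm is strictly convex on a simplex. The minimizer is therefore unique, continuous in the points, and equivariant under their permutations.

Let $\widetilde w(x)$ be row $0$ of this minimizer for the points $(x,X_1,\dots,X_n)$. If $X_0\sim G$ is independent of the sample, exchangeability gives

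$$
E\big\{e_0(\widetilde w(X_0),\phi)+\|\widetilde w(X_0)\|\big\}\le190\,n^{-2/(d+4)}\qquad\text{for every }\phi\in\mathcal C .
$$

Finally, write $m=L(\phi_1-\phi_2)$ with $\phi_1,\phi_2\in\mathcal C$. By (12), the mean absolute error at $X_0$, given the covariates, is at most

$$
L\,e_0(\widetilde w,\phi_1)+L\,e_0(\widetilde w,\phi_2)+\sigma\|\widetilde w\|.
$$

Taking expectations proves the theorem. □
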